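# A SHORT PROOF OF THE SHARP RESTRICTED ISOMETRY CONDITION FOR LOW-n-RANK TENSOR RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of M. Zhang and Z.-H. Huang (2015) asserts that low-n-rank tensor recovery is equivalent to its convex relaxation when a restricted isometry constant of order $tr$ is below $\sqrt{(t-1)/t}$. Their proof adapts the polytope method of Cai and Zhang. We replace that method by the first-order conditions of a single quadratic minimization problem, which also simplifies the vector and matrix cases. The printed statement needs one correction. It defines the constant over tensors *all* of whose unfoldings have low rank, whereas its proof applies the constant to tensors with *one* low-rank unfolding. We prove the theorem for the second constant, with the same threshold and conclusion, for every order $N$ and every $t>1$. The two constants coincide for $N=2$. For every $N\ge3$, an explicit example shows that the statement with the first constant is false, however small the threshold.

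**Key words:** *low-n-rank tensor recovery; restricted isometry property; null space property; dual certificate*

**Mathematics Subject Classification:** *15A69, 90C25, 94A12*

## 1 Introduction

Compressed sensing recovers a sparse vector from few linear measurements by minimizing the $l_1$-norm [4], and a low-rank matrix by minimizing the nuclear norm [15]. For a tensor $\mathcal W$ of order $N$, observed through a linear transformation $\mathscr A$, the corresponding problem is

$$\min_{\mathcal X}\ n\text{-rank}(\mathcal X)\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W),\tag{LTR}$$

where the n-rank lists the ranks of the unfoldings $\mathscr B_1(\mathcal X),\dots,\mathscr B_N(\mathcal X)$. Its usual convex relaxation [7] is

$$\min_{\mathcal X}\ f(\mathcal X):=\frac1N\sum_{i=1}^N\|\mathscr B_i(\mathcal X)\|_*\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W).\tag{LTP}$$

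One condition for such a relaxation to be exact is the null space property (NSP), studied for matrices by Oymak and Hassibi [12]. Another is the restricted isometry property (RIP) of Candès and Tao [4]. Cai and Zhang [2] proved that $\delta_{tr}<\sqrt{(t-1)/t}$ implies the NSP of order $r$ for vectors and matrices, and that this threshold is sharp for $t\ge4/3$. Zhang and Huang [17, Theorem 5.5] stated the tensor version.

The difficulty lies in passing from the RIP to the NSP without losing in the constant. The proofs in [2, 17] cut a null vector into three parts and write the last part as a convex combination of sparse vectors, using a polytope lemma proved by induction. They then apply the RIP inside a quadratic identity with a tuned parameter. The recent extension to the LASSO by R. Y. Zhang [18] also starts by decomposing the error into a head and a tail.

Our proof leaves the null vector whole. We minimize a quadratic function over nonnegative $k$-sparse vectors, and one inequality shows that the sparsity constraint is inactive. The gradient at the minimizer then certifies the NSP.

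The ingredients have precedents. Dual certificates were built from the RIP in [4]. Sparse eigenvalues and optimality conditions bound the support or rank of LASSO solutions in [1, 6, 9, 16]. That a restricted minimizer is globally optimal when the restriction is slack is familiar from low-rank semidefinite programming [8]. We do not know of an earlier derivation of the sharp threshold along these lines.

Section 2 fixes notation, and Section 3 derives recovery from the NSP. Section 4 contains the new argument and the main theorem. Section 5 shows why the printed hypothesis of [17, Theorem 5.5] must be corrected, and Section 6 concludes.

## 2 Preliminaries

Let $N\ge2$ and $\mathbf T=\mathbb R^{n_1\times\cdots\times n_N}$, with the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. Put $J_i=\prod_{l\ne i}n_l$. The unfolding $\mathscr B_i:\mathbf T\to\mathbb R^{n_i\times J_i}$ takes the mode-$i$ fibers as columns. It only rearranges entries, so it is an isometry with inverse $\mathscr B_i^*$. Throughout, $\mathscr A:\mathbf T\to\mathbb R^M$ is linear and $r$ is a positive integer.

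For a vector $x$, $\|x\|_0$ counts its nonzero entries, and $x\ge0$ is meant entrywise. For an index set $T$, $x_T$ and $A_T$ consist of the entries of $x$ and the columns of $A$ indexed by $T$. For a matrix $Y$ with singular values $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, we write $\|Y\|_*=\sum_j\sigma_j(Y)$ and $\|Y\|_r=\sum_{j\le r}\sigma_j(Y)$.

**Definition 2.1** ([11, 17])**.** A tensor is *$r$-n-rank* if each of its unfoldings has rank at most $r$. The tensor $\mathcal W$ is *recoverable by* (LTR) if no feasible $\mathcal X\neq\mathcal W$ satisfies $\operatorname{rank}\mathscr B_i(\mathcal X)\le\operatorname{rank}\mathscr B_i(\mathcal W)$ for all $i$.

This is the sense in which [17] calls $\mathcal W$ the unique solution of (LTR).

The proof of the main theorem quotes only one result, the classical inequality of Mirsky [10]: for real matrices $P,Q$ of the same size,

$$\sum_j|\sigma_j(P)-\sigma_j(Q)|\le\|P-Q\|_*.\tag{2.1}$$

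## 3 Null Space Property

The following reduction is standard ([12], [17, Theorem 3.3]). We include its proof for completeness.

**Theorem 3.1.** *Suppose that*

$$\|\mathscr B_i(\mathcal Y)\|_*>2\|\mathscr B_i(\mathcal Y)\|_r\quad\text{for all }i\text{ and all }\mathcal Y\ne0\text{ with }\mathscr A(\mathcal Y)=0.\tag{3.1}$$

*Then every $r$-n-rank tensor $\mathcal W$ is the unique minimizer of* (LTP) *and is recoverable by* (LTR).

*Proof.* Let $\mathcal W+\mathcal Y$ be feasible with $\mathcal Y\neq0$. Fix $i$, and put $W=\mathscr B_i(\mathcal W)$ and $Y=\mathscr B_i(\mathcal Y)$. Since $\sigma_j(W)=0$ for $j>r$, inequality (2.1) for $W$ and $-Y$, followed by (3.1), gives

$$\|W+Y\|_*\ge\sum_{j\le r}\big(\sigma_j(W)-\sigma_j(Y)\big)+\sum_{j>r}\sigma_j(Y)>\|W\|_*.$$

Averaging over $i$ yields $f(\mathcal W+\mathcal Y)>f(\mathcal W)$, which is the first assertion.

A feasible $\mathcal X$ whose unfolding ranks do not exceed those of $\mathcal W$ is itself $r$-n-rank. By the first assertion it is the unique minimizer of the same problem (LTP), so $\mathcal X=\mathcal W$. □

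## 4 Restricted Isometry Property

The matrix restricted isometry constant extends to tensors in two ways.

**Definition 4.1.** For a positive integer $k$, consider the inequality

$$(1-\delta)\|\mathcal X\|_F^2\le\|\mathscr A(\mathcal X)\|_2^2\le(1+\delta)\|\mathcal X\|_F^2.\tag{4.1}$$

(i) $\alpha_k$ is the least $\delta\ge0$ such that (4.1) holds whenever $\operatorname{rank}\mathscr B_i(\mathcal X)\le k$ for *every* $i$.

(ii) $\beta_k$ is the least $\delta\ge0$ such that (4.1) holds whenever $\operatorname{rank}\mathscr B_i(\mathcal X)\le k$ for *some* $i$.

As in [2] and in the proof of [17, Theorem 5.5], a non-integer order is rounded up.

Thus $\beta_k$ is the largest of the ordinary matrix constants $\delta_k(\mathscr A\circ\mathscr B_i^*)$. Theorem 5.5 of [17] is stated with $\alpha_{tr}$, but its proof uses $\beta_{tr}$ (see Section 5).

The new argument is the proof of the following lemma about vectors.

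**Lemma 4.2.** *Let $k>r$ be an integer and let $0\le\delta<\sqrt{1-r/k}$. Suppose that $A\in\mathbb R^{M\times n}$ satisfies*

$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{whenever }\|x\|_0\le k.\tag{4.2}$$

*Then every nonzero $\sigma\ge0$ with $A\sigma=0$ satisfies $\sum_{j\le r}\sigma_j<\sum_{j>r}\sigma_j$.*

*Proof.* Let $c_j=1$ for $j\le r$ and $c_j=-1$ for $j>r$. We must show that $c^T\sigma<0$. Consider

$$\min_x\ \tfrac12\|Ax\|_2^2-c^Tx\quad\text{s.t. }x\ge0,\ \|x\|_0\le k.\tag{4.3}$$

For $x\ge0$ we have $c^Tx\le\sqrt r\,\|x\|_2$. So by (4.2) the objective is coercive on the closed feasible set, and a minimizer $x$ exists. The gradient $g=A^TAx-c$ vanishes on the support of $x$, since a positive entry can be moved in both directions.

We claim that $g$ has fewer than $k$ zero entries. Otherwise there is a set $T$ of exactly $k$ indices that contains the support of $x$ and has $g_T=0$, that is, $A_T^TA_Tx_T=c_T$. By (4.2), the symmetric matrix $I-A_T^TA_T$ has operator norm at most $\delta$. With $s=\|x\|_2$, it follows that

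$$\delta^2s^2\ \ge\ \|x_T-c_T\|_2^2\ \ge\ s^2-2\sqrt r\,s+k.\tag{4.4}$$

But $r<(1-\delta^2)k$, so $(1-\delta^2)s^2-2\sqrt r\,s+k$ has negative discriminant and is positive for every real $s$. This contradicts (4.4) and proves the claim.

In particular $\|x\|_0<k$. Any one entry of $x$ can therefore be increased without leaving the feasible set, so $g\ge0$. Since $A\sigma=0$ and $\delta<1$, (4.2) shows that $\sigma$ has more than $k$ positive entries. By the claim, $g$ is positive at one of them. Hence

$$0<g^T\sigma=(Ax)^TA\sigma-c^T\sigma=-c^T\sigma.\qquad\square$$

The main theorem follows by applying the lemma to singular values, a transfer due to Oymak, Mohan, Fazel and Hassibi [13].

**Theorem 4.3.** *If $\beta_{tr}<\sqrt{(t-1)/t}$ for some $t>1$, then every $r$-n-rank tensor $\mathcal W$ is the unique minimizer of* (LTP) *and is recoverable by* (LTR).

*Proof.* Put $k=\lceil tr\rceil$. Then $k>r$ and $\beta_k<\sqrt{1-1/t}\le\sqrt{1-r/k}$.

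Let $\mathcal Y\ne0$ satisfy $\mathscr A(\mathcal Y)=0$. Fix $i$, and take a singular value decomposition $\mathscr B_i(\mathcal Y)=\sum_j\sigma_ju_jv_j^T$ with $\sigma_1\ge\sigma_2\ge\cdots$. Define a matrix $A$ by

$$Ax=\mathscr A\Big(\mathscr B_i^*\Big(\sum_jx_ju_jv_j^T\Big)\Big).$$

The matrix $\sum_jx_ju_jv_j^T$ has rank $\|x\|_0$ and Frobenius norm $\|x\|_2$, so (4.2) holds with $\delta=\beta_k$. Also $A\sigma=\mathscr A(\mathcal Y)=0$. Lemma 4.2 gives (3.1), and Theorem 3.1 applies. □

**Remark.** For $N=2$, Theorem 4.3 is the exact recovery theorem for matrices in [2, Theorem 1.1]. Lemma 4.2 also gives the vector NSP of [2], because (4.2) is unaffected by permuting the columns of $A$ or changing their signs. The range $1<t<4/3$ is not stated in [17], but is noted for vectors and matrices in [2, Remark 2.2].

The proof of the main theorem is now complete. We next check that the threshold remains sharp for $\beta_{tr}$, using the construction of [2] and [17, Theorem 5.6].

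**Theorem 4.4.** *Let $N\ge2$, $t\ge4/3$ and $\epsilon>0$. For all large $r$, there are a space $\mathbf T$ of order $N$, a transformation $\mathscr A$ with $\beta_{tr}<\sqrt{(t-1)/t}+\epsilon$, and an $r$-n-rank tensor $\mathcal W$ that does not minimize* (LTP).

*Proof.* Put $\theta=\sqrt{(t-1)/t}$, $a=(1-\theta)/\theta\in(0,1]$, $m=\lceil r/a\rceil-1$ and $k=\lceil tr\rceil$. Take all $n_i=r+m$, and set

$$\mathcal W=\sum_{j=1}^re_j^{\otimes N},\qquad\mathcal Z=a\sum_{j=r+1}^{r+m}e_j^{\otimes N},\qquad\mathcal Y=\mathcal Z-\mathcal W.$$

Identify $\mathbb R^M$ with $\mathbf T$, and let $\mathscr A$ be $\sqrt{1+\theta}$ times the orthogonal projection onto $\mathcal Y^\perp$. Then $\mathcal Z$ is feasible and $f(\mathcal Z)=ma<r=f(\mathcal W)$.

The nonzero singular values of each unfolding of $\mathcal Y$ are $1$ ($r$ times) and $a$ ($m$ times). Suppose that $\|\mathcal X\|_F=1$ and that some unfolding of $\mathcal X$ has rank at most $k$. Von Neumann's inequality $|\langle P,Q\rangle|\le\sum_j\sigma_j(P)\sigma_j(Q)$ and the Cauchy–Schwarz inequality give

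$$\frac{\langle\mathcal X,\mathcal Y\rangle^2}{\|\mathcal Y\|_F^2}\le\rho_r:=\frac{r+(k-r)a^2}{r+ma^2},\qquad\text{and}\qquad\lim_{r\to\infty}\rho_r=\frac{1+(t-1)a^2}{1+a}=\frac{2\theta}{1+\theta}.$$

Thus $(1+\theta)(1-\rho_r)\le\|\mathscr A(\mathcal X)\|_2^2\le1+\theta$, and the lower bound tends to $1-\theta$. □

## 5 Relationship Between the Two Isometry Constants

Clearly $\alpha_k\le\beta_k$. For $N=2$ the two unfoldings are transposes of each other, so $\alpha_k=\beta_k$ and Theorem 4.3 proves [17, Theorem 5.5] as printed.

For $N\ge3$, a rank bound on one unfolding does not give the same bound on the others. In display (5.6) of [17], inequality (4.1) is applied to tensors $\mathscr B_{i_0}^*(B_j)$, where only the matrix $B_j$ is known to have rank at most $tr$. This step is justified for $\beta_{tr}$ but not for $\alpha_{tr}$. The next theorem shows that no other proof can close the gap.

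**Theorem 5.1.** *Let $N\ge3$, $k\ge1$ and $\epsilon>0$. There are a space $\mathbf T$ of order $N$, a transformation $\mathscr A$ with $\alpha_k<\epsilon$, and a $1$-n-rank tensor $\mathcal W$ that does not minimize* (LTP).

*Proof.* **Step 1: A tensor weakly correlated with all $k$-n-rank tensors.**

Let $d\ge2$ and take all $n_i=d^2$. Identify $\mathbb R^{d^2}$ with the $d\times d$ matrices, with standard basis $e_{ab}$. Consider the matrix multiplication tensor, padded to order $N$:

$$\Phi=\sum_{a,b,c=1}^de_{ab}\otimes e_{bc}\otimes e_{ca}\otimes e_{11}^{\otimes(N-3)}.$$

Then $\|\Phi\|_F^2=d^3$ and

$$\langle\Phi,P_1\otimes\cdots\otimes P_N\rangle=\operatorname{trace}(P_1P_2P_3)\prod_{i>3}(P_i)_{11}.\tag{5.1}$$

If every $\|P_i\|_F=1$, this has absolute value at most $1$, because $|\operatorname{trace}(P_1P_2P_3)|\le\|P_1P_2\|_F\|P_3\|_F\le1$. (This bound is well known; see, e.g., [5].)

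A $k$-n-rank tensor $\mathcal X$ lies in the tensor product of the column spaces of its unfoldings. That space has an orthonormal basis of at most $k^N$ product tensors. By the Cauchy–Schwarz inequality,

$$|\langle\Phi,\mathcal X\rangle|\le k^{N/2}\|\mathcal X\|_F.\tag{5.2}$$

**Step 2: Failure of recovery.**

Identify $\mathbb R^M$ with $\mathbf T$, and set

$$\mathcal W=2d^{-1/2}e_{12}^{\otimes N},\qquad\mathcal Z=d^{-3}\Phi,\qquad\mathscr A(\mathcal X)=\mathcal X+\langle\Phi,\mathcal X\rangle(\mathcal W-\mathcal Z).$$

We have $\langle\Phi,\mathcal Z\rangle=1$, and $\langle\Phi,\mathcal W\rangle=0$ by (5.1). Hence $\mathscr A(\mathcal Z)=\mathcal W=\mathscr A(\mathcal W)$. Each unfolding has $d^2$ rows, so its nuclear norm is at most $d$ times its Frobenius norm. Therefore

$$f(\mathcal Z)\le d\,\|\mathcal Z\|_F=d^{-1/2}<2d^{-1/2}=f(\mathcal W).$$

**Step 3: The isometry constant.**

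Put $\eta=3k^{N/2}d^{-1/2}$. Since $\|\mathcal W-\mathcal Z\|_F\le3d^{-1/2}$, inequality (5.2) gives $\|\mathscr A(\mathcal X)-\mathcal X\|_F\le\eta\|\mathcal X\|_F$ for every $k$-n-rank $\mathcal X$. Thus $\alpha_k\le2\eta+\eta^2$, which is below $\epsilon$ for large $d$. □

A $1$-n-rank tensor is $r$-n-rank for every $r\ge1$. Taking $k=\lceil tr\rceil$ therefore refutes the printed statement for every $N\ge3$, $r\ge1$ and $t\ge4/3$.

**Remark.** Known results on Gaussian measurements already point to this failure. Fix $N$, $k$ and the threshold, and let all $n_i=n$. Then $O(n)$ measurements make $\alpha_k$ small [14], whereas (LTP) needs on the order of $n^{N-1}$ measurements [11]. On the other hand, the matrix RIP bound of [3], applied to each unfolding, makes $\beta_k$ small with $O(n^{N-1})$ measurements. So the hypothesis of Theorem 4.3 holds with the optimal order of Gaussian measurements for (LTP).

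## 6 Conclusions

The sharp threshold $\sqrt{(t-1)/t}$ follows from the optimality conditions of (4.3), where it appears as the discriminant condition in (4.4). The polytope lemma, the splitting of the null vector, the quadratic identity and its tuned parameter are all unnecessary. The argument proves the theorem of Zhang and Huang as printed for $N=2$, and for every $N$ under the isometry hypothesis that their proof uses. For $N\ge3$, that hypothesis cannot be replaced by any dimension-free bound on the constant in their printed definition.
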